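# Completeness of the Universal Distribution by Guessing and Checking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Vitányi proved that a concept class is learnable under all simple distributions iff it is learnable under one universal distribution. Their theorem has a discrete part, about polynomial learning, and a continuous part, about learning with no time bound. We prove both. The discrete part reduces to one inequality, and there we only shorten the original argument. The continuous part was obtained from the characterization of learnability by finite covers. We replace that route by a two-step algorithm: guess a hypothesis without looking at the data, and accept it if it makes no mistake on a fresh sample. The analysis uses no covers, no error minimization and no concentration inequality. It rests on the convergence of $\sum 1/i^2$ and the divergence of $\sum 1/i$. The same algorithm works under every simple measure, without being told anything about the measure.

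## 1. Introduction

Valiant's model [V] asks a learner to succeed under every distribution of the examples. M. Li and P.M.B. Vitányi [LV] asked for success only under the *simple* distributions, those dominated by an enumerable one. Their main result is a completeness theorem in two parts.

(1) On a discrete sample space, polynomial learning under the universal distribution $\mathbf m$ is equivalent to polynomial learning under the simple distributions, provided the examples still come from $\mathbf m$ [LV, Theorem 1].

(2) On a continuous sample space, learning under the universal measure $\mathbf M$ is equivalent to learning under each simple measure $\mu$, with the examples coming from $\mu$ itself [LV, Theorem 7].

In (1) the learner keeps its source of examples and only has to be more accurate. The difficulty lies in (2). There the given learner expects examples from $\mathbf M$, and these may fall in regions where $\mu$ never supplies a label.

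Li and Vitányi overcome this with both directions of a theorem of Benedek and Itai [BI]. A packing and counting argument turns the learner into a finite cover of the class. The cover is carried over from $\mathbf M$ to $\mu$. Finally, a generalization bound shows that the member of the cover with least empirical error is accurate.

The shortest alternative we know adapts a reduction of Hopkins, Kane, Lovett and Mahajan [HKLM]. One runs the learner on all labelings of an unlabeled sample, here drawn from $\mathbf M$, and returns the output with least empirical error under $\mu$. This removes the packing argument. It still needs a concentration inequality to estimate the errors of all the candidates simultaneously.

### 1.1. A Direct Approach

We never estimate an error or compare two hypotheses. We run the given learner on artificial points labeled by coin tosses. With small but fixed probability the result is nearly right. We then check it against genuine examples, and discard it if it makes a single mistake.

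The $i$th check is just long enough that a hypothesis of error $\varepsilon$ survives with probability of order $1/i^2$. A hypothesis of error $\varepsilon/2$ survives with at least the square root of that probability, which is of order $1/i$. The first series converges, so a bad hypothesis is unlikely ever to be accepted. The second diverges, so the algorithm halts.

Both steps have precedents. Feeding a learner made-up labels underlies [BI] and [HKLM], and related random choices of hypotheses appear in [BNS]. Checks of growing length with summable failure probabilities come from Angluin's simulation of equivalence queries [A] and the dynamic sampling of Linial, Mansour and Rivest [LMR]. In their usual application, such checks halt because some candidate is eventually exactly right. Here no guess need be exactly right. Our contribution is to use the square-root estimate to join the two steps into a proof of (2).

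### 1.2. Basic Definitions

A *concept class* $C$ and a *hypothesis class* $C'$ are nonempty families of measurable subsets of a sample space. An *example* of $c\in C$ is a point together with a label saying whether it lies in $c$. The *error* of a hypothesis $h$ under a distribution $\mu$ is $\mu(h\Delta c)$, where $\Delta$ is symmetric difference.

A *learner* receives $\varepsilon,\delta\in(0,1)$, draws independent examples of an unknown $c\in C$, may make random choices, and outputs some $h\in C'$. It *learns $C$ under $\mu$* if for all $\varepsilon,\delta$ there is a sample bound $l$ with the following property. For every $c\in C$, with probability at least $1-\delta$, it draws at most $l$ examples and outputs a hypothesis of error at most $\varepsilon$. The bound may depend on $\mu$, but not on $c$. By returning a default hypothesis when the bound is exceeded, one obtains a learner with a fixed sample size.

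The examples come from $\mu$ unless another source is named. Our two theorems keep $C'$ fixed, so they include the case $C'=C$.

For *polynomial* learning, concepts have binary representations $s(c)$. The bounds on time and on examples are then polynomials in $1/\varepsilon$, $1/\delta$ and the length of $s(c)$. In the continuous case, as in [BI] and [LV], a learner is a rule with no computational restriction, and the events defined from it are assumed measurable.

### 1.3. Outline

Section 2 proves (1) and Section 3 proves (2). We use no results from learning theory. A corollary in Section 3 shows that the new learner can be made deterministic.

## 2. Discrete Sample Spaces

**Notation.** Let $N$ be the set of natural numbers. A *distribution* is a function $P:N\to[0,1]$ with sum at most 1. Any missing mass goes to an undefined outcome, on which no error is counted.

A distribution $Q$ is *enumerable* if a program approximates it from below, and $K(Q)$ is the length of a shortest self-delimiting such program. Levin's *universal distribution* $\mathbf m$ is the mixture $\sum_j 2^{-K(j)}Q_j$ of an effective list of the enumerable distributions, where $K(j)$ is prefix complexity (see [LV1]). It is enumerable, and every enumerable $Q$ satisfies

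$$Q(x)\le 2^{K(Q)+O(1)}\,\mathbf m(x)\qquad\text{for all }x\in N. \tag{1}$$

For nonempty $D\subseteq N$, let $\mathbf m(\cdot\mid D)$ be $\mathbf m$ conditioned on $D$. Following [LV], put $K(D)=-\log\mathbf m(D)+O(1)$.

### 2.1. Polynomial Learning

Let concepts and hypotheses be subsets of a sample space $D\subseteq N$. As in [LV], draws outside $D$ can be recognized and discarded. Let $s_0\ge1$ be the least length of a representation of a concept in $C$, and fix a constant $d>0$.

**Definition.** A distribution $P$ that vanishes outside $D$ is *admissible* if some enumerable $Q$ satisfies

$$P(x)\le 2^{K(Q)+O(1)}Q(x)\ \text{ for all }x,\qquad K(Q)\le d\log s_0+O(1). \tag{2}$$

The first condition is the definition of a simple distribution in [LV], and the second is the proviso of their theorem. The $O(1)$ terms are independent of $P$ and $Q$, and large enough to allow $Q=\mathbf m$.

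**Theorem 1** (Li and Vitányi). *Suppose that either*

(i) *the examples are drawn from $\mathbf m(\cdot\mid D)$, or*

(ii) *$K(D)\le d\log s_0+O(1)$ and the examples are drawn from $\mathbf m$.*

*Then $C$ is polynomially learnable under $\mathbf m$ iff it is polynomially learnable under each admissible $P$. One algorithm and one polynomial serve all such $P$. In case* (ii), *the given learner under $\mathbf m$ may also be one that expects examples from $\mathbf m(\cdot\mid D)$.*

**Proof.** 'If'. The restriction of $\mathbf m$ to $D$ is admissible, and it assigns the same errors as $\mathbf m$.

'Only if'. By (1) and (2), there is an $R=O(s_0^{2d})$ such that every admissible $P$ satisfies

$$P(h\Delta c)\le 2^{2K(Q)+O(1)}\,\mathbf m(h\Delta c)\le R\,\mathbf m(h\Delta c).$$

Run the given learner with accuracy $\varepsilon/R$ and confidence parameter $\delta/2$. This takes polynomial time, since $s_0$ is at most the length of $s(c)$.

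If in case (ii) that learner needs $l$ examples from $\mathbf m(\cdot\mid D)$, draw from $\mathbf m$ and keep the points in $D$. The expected number of draws is $l/\mathbf m(D)=O(ls_0^d)$. By Markov's inequality, $O(ls_0^d/\delta)$ draws suffice except with probability $\delta/2$. □

**Remark.** One may instead measure the error of the given learner by $\mathbf m(\cdot\mid D)$. This multiplies it by the constant $1/\mathbf m(D)\ge1$. The 'only if' proof is unchanged, and in the 'if' part one rescales $\varepsilon$.

## 3. Continuous Sample Spaces

Let $\Omega=\{0,1,u\}^\infty$, where $u$ means 'undefined'. The *cylinder* $\Gamma_x$ consists of the sequences that begin with the finite string $x$.

A *monotonic machine* $T$ reads bits from a one-way input tape and writes bits on a one-way output tape, whose unwritten squares hold $u$. When the input is supplied by a fair coin, the output has a distribution $\mu_T$ on $\Omega$. These are the *enumerable measures* [ZL].

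The *universal measure* is $\mathbf M=\mu_U$, where $U$ simulates each $T$ after reading a code word for $T$. If that word has length $q$, the coin produces it with probability $2^{-q}$. Hence $\mathbf M(E)\ge2^{-q}\mu_T(E)$ for every Borel set $E$.

**Definition.** A probability measure $\mu$ on $\Omega$ is *simple* if there are a machine $T$ and a constant $b$ with $\mu(\Gamma_x)\le b\,\mu_T(\Gamma_x)$ for all $x$.

This inequality extends to open sets, which are countable disjoint unions of cylinders. It then extends to Borel sets by outer regularity. So each simple $\mu$ has a constant $R$ such that

$$\mu(E)\le R\,\mathbf M(E)\qquad\text{for all Borel sets }E. \tag{3}$$

### 3.1. Learning by Guessing and Checking

**Theorem 2** (Li and Vitányi). *A class $C$ of Borel subsets of $\Omega$ is learnable under $\mathbf M$ iff it is learnable under each simple measure.*

**Proof.** The 'if' part holds because $\mathbf M$ is simple.

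For the 'only if' part, let $A$ learn $C$ under $\mathbf M$. Let $A_k$ be $A$ with accuracy $2^{-k}$ and confidence parameter $1/2$, and let $l_k$ be its sample size. Whenever $A_k$ would give no answer, let it return a default hypothesis. Given $\varepsilon$ and $\delta$, let $n_i$ be the least positive integer with $(1-\varepsilon)^{n_i}\le\delta/(4i^2)$. Thus

$$(1-\varepsilon)\frac{\delta}{4i^2}\le(1-\varepsilon)^{n_i}\le\frac{\delta}{4i^2}. \tag{4}$$

**Learning Algorithm.** Perform independent rounds $i=1,2,\ldots$ as follows.

*Guess.* Choose $k\ge1$ with probability $2^{-k}$. Generate $l_k$ independent points from $\mathbf M$ and label them by fair coin tosses. Let $h$ be the output of $A_k$ on this artificial sample.

*Check.* Draw $n_i$ genuine examples. If $h$ classifies all of them correctly, output $h$ and halt.

Guessing uses only the learner's own randomness. Fix a target $c\in C$, and let the genuine examples come from a simple measure $\mu$. A hypothesis of error $e$ under $\mu$ passes the $i$th check with probability exactly $(1-e)^{n_i}$.

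**Claim 1.** The probability of ever outputting a hypothesis of error above $\varepsilon$ is less than $\delta/2$.

*Proof.* By (4), it is at most $\sum_i\delta/(4i^2)<\delta/2$. □

**Claim 2.** There is an $r$, independent of $c$, such that the algorithm halts within $r$ rounds with probability at least $1-\delta/2$.

*Proof.* Whatever the $l_k$ artificial points are, the coins label them according to $c$ with probability $2^{-l_k}$. Given this event, $A_k$ therefore sees a true sample of $c$ from $\mathbf M$, and it succeeds with probability at least $1/2$. So each guess satisfies, for every $k$,

$$\mathbf P\{\mathbf M(h\Delta c)\le2^{-k}\}\ \ge\ p_k:=2^{-k-l_k-1}. \tag{5}$$

Fix $k$ with $R2^{-k}\le\varepsilon/2$. By (3) and (5), a guess has error at most $\varepsilon/2$ with probability at least $p_k$. Since $(1-\varepsilon/2)^2\ge1-\varepsilon$, inequality (4) shows that such a guess passes the $i$th check with probability at least

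$$(1-\varepsilon/2)^{n_i}\ \ge\ \sqrt{(1-\varepsilon)^{n_i}}\ \ge\ \frac ai,\qquad a=\tfrac12\sqrt{(1-\varepsilon)\delta}. \tag{6}$$

Hence the first $r$ checks all fail with probability at most $\prod_{i\le r}(1-p_ka/i)$. This product does not involve $c$, and it tends to 0 because $\sum1/i$ diverges. □

By the two claims, with probability at least $1-\delta$ the algorithm outputs a hypothesis of error at most $\varepsilon$ after at most $n_1+\cdots+n_r$ examples. □

The algorithm mentions neither $\mu$ nor $R$, so one learner serves all simple measures. Readers who require deterministic learners can replace the guesses by a fixed list.

**Corollary.** *If $C$ is learnable under $\mathbf M$, then one deterministic learner, with hypotheses in $C$, learns $C$ under every simple measure.*

**Proof.** Measure the distance between concepts by $\mathbf M(c\Delta c')$. For concepts more than $2^{1-k}$ apart, the events in (5) are disjoint. So a maximal set $F_k\subseteq C$ of concepts pairwise that far apart has at most $1/p_k$ members. Every concept is within $2^{1-k}$ of one of them.

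Let $g_0,g_1,\ldots$ be a sequence in $C$ that contains every $F_k$. In round $i$ guess $g_j$, where $2^j$ is the largest power of 2 dividing $i$. Claim 1 is unaffected.

For Claim 2, fix $k$ with $R2^{1-k}\le\varepsilon/2$. Whatever the target, some member of $F_k$ has error at most $\varepsilon/2$, and it is checked along an arithmetic progression of rounds. By (6), it fails these checks up to round $r$ with probability at most the product of $1-a/i$ over that part of the progression. This product tends to 0. Since $F_k$ is finite, one $r$ serves all targets. □

**Remark.** If $C$ is countable, $g_0,g_1,\ldots$ can be any enumeration of $C$. The learner then uses neither $A$ nor $\mathbf M$. It only has to enumerate the concepts and evaluate them on examples.

**Remark.** We used (3) only to know that sets of sufficiently small $\mathbf M$-measure have $\mu$-measure at most $\varepsilon/2$. This holds whenever every $\mathbf M$-null set is $\mu$-null [Ha, Section 30]. So the proofs apply to all $\mu$ absolutely continuous with respect to $\mathbf M$.

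This also covers the convention in which domination is required only for binary strings $x$, and $\mu$ is carried by $\{0,1\}^\infty$ and the points $xu^\infty$. Under that convention, (3) persists for $E\subseteq\{0,1\}^\infty$, because only cylinders of binary strings meet $E$. Moreover, each point $xu^\infty$ has positive $\mathbf M$-measure. Hence $\mu$ is again absolutely continuous.

## 4. Concluding Remarks

Both parts of the completeness theorem come down to domination: a small error under the universal distribution is a small error under a simple one. In the discrete part nothing more is needed. In the continuous part the given learner serves only to show, in (5), that a blind guess is nearly right with probability bounded away from zero over the whole class.

The short proof has a cost in sample size. The bound it gives is doubly exponential in $l_k$, whereas the methods of [BI] and [HKLM] give bounds polynomial in $l_k$, $1/\varepsilon$ and $\log(1/\delta)$. Theorem 2 asserts no rate, so its statement loses nothing. Where the number of examples matters, those methods remain preferable.
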